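\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\title{A power-law lower bound for multipath routing\\ in the circle network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study coordinated multipath routing in the symmetric circle network. There are $N$ resources of unit capacity, each flow can use $r\ge2$ consecutive resources, and flows with exponential sizes arrive in Poisson streams at load $\rho<1$. We prove that if rates maximize a common strictly concave utility, then the mean transfer time is at least $(c/r)(1-\rho)^{-\gamma}$, for absolute constants $c,\gamma>0$. The bound holds for every $N$, and remains valid when peak rates or streaming traffic are added. We then show that the allocation, and not the network, is responsible. For elastic traffic without peak rates and $N\ge1/(1-\rho)$, we construct an insensitive allocation with mean transfer time $O(1+r^{-1}\log^2(2/(1-\rho)))$. The exponent $\gamma$ that our proof gives is very small, and we do not determine the best one.
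\end{abstract}

\section{Introduction}

A flow that may split its traffic over several routes can draw on spare capacity wherever its routes reach. Where the route sets of different flows overlap, spare capacity can be passed on further, and one hopes that a large network will act as a single pooled resource. This paper asks how much of that hope is realized when all routes are local and the load is high.

Lilienthal and Mandjes \cite{LM} analyzed the flow-level model of Key and Massouli\'e \cite{KM} for routes of length one. They showed that all common strictly concave utilities give the same rate allocation, and they identified its clusters. Their main example is the \emph{circle network}, in which each of $N$ flow types uses $r$ consecutive resources out of $N$. With integrated streaming and elastic traffic they found that the fluid equilibrium is completely pooled, so that the diffusion limit does not depend on $r$. These limits keep $N$ and the load $\rho$ fixed. For elastic traffic, complete pooling would give mean transfer time $1/(N(1-\rho))$, while $r=1$ gives $1/(1-\rho)$. It is natural to ask whether a result that holds uniformly in $N$ could bring the transfer time of a large circle down to, say, a power of $\log(1/(1-\rho))$.

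Our main result is that it cannot. For Poisson arrivals and exponential sizes of mean one, the mean transfer time $D$ under utility maximization satisfies
\[
D\ \ge\ \frac cr\,(1-\rho)^{-\gamma}\qquad\text{for all }2\le r\le N,\ 0<\rho<1,
\]
with absolute constants $c,\gamma>0$. Our second result is an explicit allocation, on the same network and with the same traffic, whose mean transfer time is at most
\[
\frac{2\lceil\log_2(4/(1-\rho))\rceil^2}{r-1}+\max\Big\{1,\frac1{N(1-\rho)}\Big\}.
\]
Take $N\ge1/(1-\rho)$ and let $\rho\to1$. For fixed $r$, utility maximization is then worse than the best allocation by a power of $1/(1-\rho)$. To keep the transfer time bounded it needs polynomially many routes per flow, whereas $O(\log^2(1/(1-\rho)))$ routes are enough.

We know of no earlier power-law lower bound for this model that is uniform in $N$. Bonald, Comte and Mathieu \cite{BCM} give exact recursions for the circle under balanced fairness, which is a different, reversible allocation. Pechersky and Vvedenskaya \cite{PV} study large deviations in a circle of fixed size. Goldsztajn and Ferragut \cite{GF} prove geometric lower bounds on occupancy in load balancing networks with limited connectivity; an argument of that kind gives only a logarithm here (Remark~\ref{rem:log}).

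The closest result concerns placing balls in bins on a cycle of length $N$. Okechukwu \cite{O1} proves that a monotone rule which looks only at the two candidate bins eventually has expected gap $\Omega(\sqrt N)$. Nonlocal rules achieve a polylogarithmic gap \cite{BF,O2}. Our rule is not of the local type: the rate of a flow depends on its whole cluster, clusters have unbounded size, and the dynamics change when all flow counts are raised by the same amount. Our proof uses order preservation and reflection symmetry. It bounds the speed at which work can be moved along the circle, and improves that bound by a constant factor at each of a sequence of scales. Comparison with barriers is borrowed from parabolic equations. A power law also arises from a fixed gain per scale in the work of Aizenman and Peled \cite{AP} on the random field Ising model.

The paper is organized as follows. \emph{Section 2} describes the model and represents the rate allocation by a taut string. \emph{Section 3} compares the network with a flat, symmetric system. \emph{Section 4} contains the induction over scales, and \emph{Section 5} deduces the lower bound. \emph{Section 6} constructs the better allocation. Two technical lemmas are proved in the appendix.

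\section{Definitions and preliminaries}

In this section we define the network and construct it from Poisson processes in a way that preserves order. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{The circle network}

Let $2\le r\le N$. Flow types and resources are indexed by $\Z/N\Z$. Each resource has capacity one, and type $i$ can use $J(i)=\{i,\dots,i+r-1\}$. Flows of each type arrive at rate $\rho<1$ and have exponential sizes of mean one. We write
\[
\eps=1-\rho,\qquad \beta=(r-1)/2.
\]
In state $n$, the $n_i$ flows of type $i$ share a total rate $\Lambda_i(n)$ equally. By the generalized cut constraints \cite[Lemma A.1]{LM}, rates $\Lambda\ge0$ are feasible if and only if
\begin{equation}\label{cuts}
\sum_{i\in I}\Lambda_i\le |I|+r-1\ \text{ for every arc }I,\qquad \sum_i\Lambda_i\le N.
\end{equation}
The \emph{utility-maximizing allocation} maximizes $\sum_i n_iU(\Lambda_i/n_i)$ subject to \eqref{cuts}, where $U$ is strictly concave, strictly increasing and differentiable. It does not depend on $U$ (see Lemma~\ref{lem:string}). In particular it is proportionally fair, so the Markov chain $n(t)$ is positive recurrent \cite{BM}. Its stationary law is invariant under rotations and reflections. We write $\bar n$ for the stationary mean of $n_i$. By Little's law the mean transfer time is $D=\bar n/\rho$.

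\subsection{Rate allocation and strings}

We unroll the circle and identify resource $j$ with the interval $(j-1,j]$.

\begin{definition}
A \emph{profile} is a nondecreasing function $S:\Z\to\Z$. A \emph{string} for $S$ is a nondecreasing continuous function $F:\R\to\R$, linear between integers, with slopes $h_j=F(j)-F(j-1)$, such that for all $j\in\Z$:
\begin{itemize}
\item $S(j-r+1)\le F(j)\le S(j)$;
\item if $h_{j+1}>h_j$ then $F(j)=S(j)$, and if $h_{j+1}<h_j$ then $F(j)=S(j-r+1)$.
\end{itemize}
\end{definition}

We think of flows as numbered by integers, flow $k$ having type $\min\{x:S(x)\ge k\}$. The next lemma gives a local comparison, however large the clusters are.

\begin{lemma}\label{lem:compare}
Let $F,F'$ be strings for $S,S'$, and let $a<b$ be integers. If $S\le S'$ on $[a-r+1,b]$ and $F\le F'$ at $a$ and $b$, then $F\le F'$ on $[a,b]$.
\end{lemma}

\begin{proof}
Otherwise let $j\in(a,b)$ be the last integer at which $F-F'$ attains its positive maximum on $[a,b]$. At $j$, either $F$ bends down or $F'$ bends up. In the first case $F(j)=S(j-r+1)\le S'(j-r+1)\le F'(j)$. In the second case $F'(j)=S'(j)\ge S(j)\ge F(j)$. Both are contradictions.
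\end{proof}

A state $n$ of a circle of length $\ell\ge r$ with $M$ flows defines a profile, up to an additive integer, by $S(x)-S(x-1)=n_{x\bmod\ell}$. Among the piecewise linear $F$ with $F(u+\ell)=F(u)+M$ and $S(j-r+1)\le F(j)\le S(j)$, consider those that minimize $\sum_{j=1}^\ell h_j^2$. By strict convexity they are vertical translates of each other. Let $F_S$ be the midpoint of this segment of minimizers. The construction commutes with adding integers, with rotations, and with the reflections
\begin{equation}\label{reflect}
\text{type }i\mapsto a-i,\qquad \text{position }u\mapsto a+r-2-u,\qquad \text{flow }k\mapsto1-k\qquad(a\in\Z).
\end{equation}
The following facts are close to classical ones on taut strings \cite{V} and balanced loads \cite{Haj}. They are proved in the appendix.

\begin{lemma}\label{lem:string}
\begin{enumerate}
\item $F_S$ is a string. If $S\le S'$ have the same $\ell$ and $M$, then $F_S\le F_{S'}$.
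\item The utility-maximizing allocation gives flow $k$ the capacity $\{u:k-1<F_S(u)<k\}$. A flow of type $i$ has rate $1/\min_{j\in J(i)}h_j$, and $h_j=0$ exactly when no flow present can use resource $j$.
\item Each $h_j$ is a nondecreasing function of $n$.
\end{enumerate}
\end{lemma}

\subsection{Arrivals and ticks}

Take independent Poisson processes of intensity one: \emph{arrivals} $(i,t)$ on $\Z\times\R$ and \emph{ticks} $(u,t)$ on $\R\times\R$. A \emph{box} is a set $Q=(a,b]\times(s,t]$ with $a,b\in\Z$. Let $W(Q)$ be the number of arrivals in $Q$ minus the number of ticks in $Q$.

To construct the network, repeat the points with position in $(0,N]$ periodically. Accept each arrival with probability $\rho$. A tick at $u$ removes flow $\lceil F_S(u)\rceil$ and its periodic copies, unless $F_S$ is flat at $u$, in which case the tick is \emph{wasted}. By Lemma~\ref{lem:string} this gives the right transition rates. In stationarity, departures balance arrivals, so each resource wastes ticks at rate $\eps$.

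We use the following consequence of Wu's inequality \cite[Proposition 3.1]{Wu}. Let $G$ be an integrable function of a Poisson process. Suppose that adding a point at $\zeta$ changes $G$ by at most $g(\zeta)\le\alpha$, and that the integral of $g^2$ against the intensity is at most $\alpha^2$. Then
\begin{equation}\label{conc}
\Prob(|G-\E G|>z\alpha)\le Ce^{-z}\qquad(z\ge0).
\end{equation}
In particular, any median of $G$ is within $C\alpha$ of $\E G$. For a box of area at most $\sigma^2$, with $\sigma\ge1$, Doob's inequality in each coordinate and \eqref{conc} give
\begin{equation}\label{doob}
\Prob\Big(\sup_{a\le x\le b,\ s\le v\le t}|W((a,x]\times(s,v])|>z\sigma\Big)\le Ce^{-cz}.
\end{equation}

\section{Comparison with a flat profile}

Inside a box we know the noise, but not what the rest of the circle does. We therefore consider all evolutions that are compatible with the noise in the box. The main result of this section is that such an evolution cannot rise far above a line, unless it does so at the boundary.

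\begin{definition}
A \emph{subsolution} in $Q=(a,b]\times(s,t]$ is a right-continuous family $(S_v,F_v)_{s\le v\le t}$ of profiles with strings, with finitely many jumps, such that for all integers $x\in[a,b]$ and all $v\in(s,t]$,
\[
S_v(x)-S_{v-}(x)\le
\begin{cases}
\mathbf 1\{x\ge i\}&\text{if $(i,v)$ is an arrival in $Q$,}\\
-\mathbf 1\{F_{v-}(u)\le S_{v-}(x)\}&\text{if $(u,v)$ is a tick in $Q$,}\\
0&\text{otherwise.}
\end{cases}
\]
A \emph{line} of slope $p$ and speed $w$ is a function $L(x,v)=L_0+px+(w-\beta)v$ with $L_0\in\R$.
\end{definition}

The term $-\beta v$ is the natural drift of a symmetric system. We note three properties.

\begin{itemize}
\item[(P1)] $S_v(x)\le S_s(x)+W((a,x]\times(s,v])$. Indeed, a tick at $u\le x$ has $F(u)\le F(x)\le S(x)$.
\item[(P2)] For the same reason, $S_v-W((a,a']\times(s',v])$ is a subsolution in any sub-box $(a',b']\times(s',t']$.
\item[(P3)] If a point at time $v_0$ is added to or removed from the noise, then $S_v-\mathbf 1\{v\ge v_0\}$ is a subsolution for the new noise. Hence a supremum of $S-L$, over subsolutions constrained only by upper bounds, changes by at most one.
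\end{itemize}
In (P2) and (P3) the strings are shifted with the profiles. The suprema below are taken over Borel families, so they are universally measurable. They are integrable by (P1).

Let $V(Q,p)$ be the supremum of $(S_t(x)-L(x,t))^+$ over $x\in[a,b]$, lines $L$ of slope $p$ and speed $0$, and subsolutions in $Q$ that satisfy $S\le L$ on the bottom $[a,b]\times\{s\}$ and on the sides $\{a,b\}\times[s,t]$.

\begin{lemma}\label{lem:flat}
Let $Q$ have width $\ell\ge r$ and duration $\tau$, and let $\sigma\ge\max\{1,\sqrt{\ell\tau},rp\}$. Then $\Prob(V(Q,p)>z\sigma)\le Ce^{-cz}$ for all $z\ge0$.
\end{lemma}

For the proof we introduce the \emph{flat system}. This is a circle of length $\ell$ that accepts all arrivals and wastes no ticks. It is driven by the points with position in $(0,\ell]$, and starts from $S^*_0(x)=\lfloor M_0x/\ell\rfloor$, where $M_0\ge1$ is an integer. An arrival at $i$ adds $1+\lfloor(x-i)/\ell\rfloor$ to $S^*(x)$. At a tick at $u$, a fair coin chooses $k=\lceil F_{S^*}(u)\rceil$ or $k=\lfloor F_{S^*}(u)\rfloor+1$. Flow $k$ and its copies are then removed:
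\begin{equation}\label{tick}
S^*(x)\ \longmapsto\ S^*(x)-1-\big\lfloor(S^*(x)-k)/M\big\rfloor,
\end{equation}
where $M$ is the current number of flows. The coin matters only at idle resources, where it preserves reflection symmetry. The right side of \eqref{tick} is nondecreasing in $S^*(x)$ and in $k$. By Lemma~\ref{lem:string}.1, the updates therefore preserve the order of profiles with the same $M$. They also commute with adding integers.

The system runs until the time $\zeta$ at which $M_t=M_0+W((0,\ell]\times(0,t])$ hits zero. Let $T_t$ be the number of its ticks up to time $t$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:aux}
Uniformly in $M_0$ and $2\le r\le\ell$,
\[
\E\sup_{t\le\tau,\ t<\zeta}\ \max_x\Big|S^*_t(x)-\frac{M_tx}{\ell}+\frac{\beta T_t}{\ell}\Big|\le C\big(1+\sqrt{\ell\tau}\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
By (P3) and \eqref{conc}, it suffices to show that $V\le C\sigma$ with probability at least $1/2$. Take $Q=(0,\ell]\times(0,\tau]$. Choose an absolute constant $C_1$ such that, for any $M_0$, with probability at least $1/2$ the following are all at most $C_1\sigma$: the supremum in Lemma~\ref{lem:aux}, $\sup_{t\le\tau}|M_t-M_0|$, and $\sup_{t\le\tau}|T_t-\ell t|$.

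If $p\ell\le C_1\sigma$, then $S_\tau(x)\le S_\tau(\ell)\le L(\ell,\tau)\le L(x,\tau)+C_1\sigma$, and we are done. Otherwise take $M_0=\lceil p\ell\rceil$ and work on the above event. Then $\zeta>\tau$, and $|S^*_v(x)-px+\beta v|\le C\sigma$ for $|x|\le\ell$ and $v\le\tau$. Given $S$ and $L$ as in the definition of $V$, add an integer to $S^*$ so that
\[
L+rp+1\le S^*\le L+C\sigma\qquad\text{on }[-\ell,\ell]\times[0,\tau].
\]
Write $F^*=F_{S^*}$. At all times, for $x\in\{0,\ell\}$,
\begin{equation}\label{sides}
F(x)\le S(x)<S^*(x-r+1)\le F^*(x).
\end{equation}

We show by induction over the jumps that $S\le S^*$ on $[0,\ell]$, which proves the lemma. This holds initially, and only ticks need an argument. Just before a tick at $u$, \eqref{sides} gives $S\le S^*$ on $[-r+1,0]$ as well. So $F\le F^*$ on $[0,\ell]$ by Lemma~\ref{lem:compare}, and $F(u)\le k$. For $x\in[0,\ell]$ we also have $S(x)<F^*(\ell)\le F^*(u)+M\le k+M$. By the monotonicity of \eqref{tick}, the new value of $S^*(x)$ is at least
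\[
S(x)-1-\lfloor(S(x)-k)/M\rfloor\ \ge\ S(x)-\mathbf 1\{k\le S(x)\}\ \ge\ S(x)-\mathbf 1\{F(u)\le S(x)\}.
\]
This is at least the new value of $S(x)$.
\end{proof}

\section{Speed bounds at successive scales}

Lemma~\ref{lem:flat} still allows a convex profile to rise quickly. However, the noise keeps creating concave pieces, and Lemma~\ref{lem:flat} holds those back. In this section we show that, as a result, a bound on the speed at one scale yields a better bound at a larger scale.

Let $\theta$ be a sufficiently large absolute integer, and put
\[
R=2\theta^7,\qquad A=R^2,\qquad d=A^2.
\]
Constants denoted $c,C$ do not depend on $\theta$.

\begin{definition}
A \emph{scale} is a pair $(\ell,\sigma)$ with $\ell\ge r$ an integer and $\sigma\ge1$. Its \emph{duration} is $\tau=\sigma^2/\ell$ and its \emph{speed} is $w=d\sigma/\tau=d\ell/\sigma$.

For $Q=(a,a+4\ell]\times(s,s+\tau]$, let $X(Q,p)$ be the supremum of $(S_t(x)-L(x,t))^+$ over $t\in[s,s+\tau]$, $x\in[a+\ell,a+3\ell]$, lines $L$ of slope $p$ and speed $w$, and subsolutions in $(a,a+4\ell]\times(s,t]$ with
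\[
S\le L\ \text{ on }[a,a+4\ell]\times\{s\},\qquad S\le L+\theta^2\sigma\ \text{ on }[a,a+4\ell]\times[s,t].
\]
The scale is \emph{good for the slope $p$} if $\Prob(X(Q,p)>\theta\sigma)\le1/2$.
\end{definition}

If the scale is good for $p$, then (P3) and \eqref{conc} give
\begin{equation}\label{good}
\E X\le C\theta\sigma,\qquad \Prob(X>2\theta\sigma)\le Ce^{-c\theta}.
\end{equation}

\begin{theorem}\label{thm:step}
Suppose that $(\ell,\sigma)$ is good for all $|p|\le q$, where $q\le\sigma/r$. Then the scale
\[
(\ell',\sigma')=\big(A\ell,\ A\sigma d/(d-1)\big),
\]
whose speed is $(1-1/d)w$, is good for all $|p|\le q-\theta^3\sigma/\ell$.
\end{theorem}

\begin{proof}
We measure space in units of $\ell$, time in units of $\tau$, and heights (including $W$, $V$ and $X$) in units of $\sigma$. The old speed is then $d$ and the new speed is $d-1$. The new box is $(-2A,2A]\times(0,\tau']$ with $\tau'\le2A$. The letter $i$ now denotes an integer in the new units, while $x$ runs over all the original sites. Functions of $i$ are extended by linear interpolation. The proof has four parts.

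\medskip\noindent\emph{(i) The barrier.} For integers $0\le k<2A$ and $t\in[k,k+1]$, let
\[
B(i;k,t)=W((-2A,i]\times(k,t]),\qquad B_k(i)=B(i;k,k+1).
\]
This defines $B$ for $|i|\le2A$, and we continue it by constants outside that range. Let $\psi$ be the uniform distribution on $\{-R,\dots,R\}$, and set
\[
Z_0=0,\qquad Z_{k+1}=\psi*(Z_k+B_k),\qquad \varphi(i)=\frac{64\theta^2}{A}\big((|i|-A)^+\big)^2,
\]
\[
G_k=Z_k+\varphi,\qquad \Gamma_k=G_k+B_k.
\]
The barrier is $G_k$. Since $\psi*\varphi\le\varphi+64\theta^2R^2/A$, we have
\begin{equation}\label{smooth}
G_{k+1}\ge\psi*\Gamma_k-64\theta^2.
\end{equation}

\medskip\noindent\emph{(ii) A likely event.} Write $t_k=k+1-1/R$. We claim that with probability at least $1/2$ the following hold simultaneously, for all $k$, and for all points and boxes within $[-2A,2A]$.
\begin{itemize}
\item[(a)] $|B(i;k,t)|\le A$ and $|B(i+1;k,t)-B(i;k,t)|\le\theta$ for all $t\in[k,k+1]$.
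\item[(b)] $|W((i,i']\times(t_k,t])|\le\theta$ for $0<i'-i\le2R$ and all $t\in[t_k,k+1]$.
\item[(c)] $|Z_k(i)|\le\sqrt\theta A$ and $|Z_k(i+1)-Z_k(i)|\le\theta$, also for $k=2A$.
\item[(d)] $X((i-2,i+2]\times(k,k+1],\,p+j)\le2\theta$ for integers $|j|\le\theta^3$.
\item[(e)] $V((i-y,i+y]\times(t_k,k+1],\,p+j/R)\le\theta$ for integers $1\le y\le R$ and $|j|\le\theta^3R$.
\item[(f)] For $|i|\le3A/2$, the function $f(y)=\frac12(\Gamma_k(i-y)+\Gamma_k(i+y))$ satisfies
\[
\min_{y\in\{0,\dots,R\}}f(y)\le\psi*\Gamma_k(i)-c\theta^3.
\]
\end{itemize}
The number of conditions is polynomial in $\theta$. It therefore suffices to show that each one fails with probability at most $Ce^{-c\sqrt\theta}$. For (a) and (b) this is \eqref{doob}. For (d) it is \eqref{good}, and for (e) it is Lemma~\ref{lem:flat}; all slopes involved are at most $q$ in absolute value, in the original units.

For (c), note that $Z_k=\sum_{j<k}\psi^{*(k-j)}*B_j$ is a centered linear function of the noise. Each point has a coefficient of size at most $1/\sigma$, and each unit cell contains $2\sigma^2$ points on average. Thus \eqref{conc} applies to $Z_k(i)$ with $\alpha=4A$. It applies to $Z_k(i+1)-Z_k(i)$ with $\alpha=C$, because the standard bound $\max\psi^{*j}\le C/(R\sqrt j)$ gives
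\[
\sum_{j=1}^{2A}\|\psi^{*j}\|_2^2\le\frac CR\sum_{j=1}^{2A}j^{-1/2}\le C.
\]

For (f), condition on $Z_k$. The increments of $f$ are then constants plus independent symmetric variables with variance one and bounded fourth moment. Cut $\{1,\dots,R\}$ into $\theta$ intervals of length $2s$, where $s=\theta^6$. For each interval $I$, let $H_I$ be the average of $f$ over its second half minus the average over its first half. The $H_I$ are independent. Each is a constant plus a symmetric sum with variance of order $s$. By the Paley--Zygmund inequality and symmetry, $\Prob(|H_I|\ge c\sqrt s)\ge c$. So $\sum_I|H_I|\ge c\theta\sqrt s$ outside an event of probability $Ce^{-c\theta}$. Since $s|H_I|\le\sum_{y\in I}(f(y)-\min f)$, we obtain
\[
\psi*\Gamma_k(i)-\min f\ \ge\ \frac{2s}{2R+1}\sum_I|H_I|\ \ge\ c\theta^3.
\]
This proves the claim. From now on we assume (a)--(f). In particular $G_k$ and $\Gamma_k$ are $C\theta^2$-Lipschitz on $[-2A,2A]$.

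Take a subsolution $S$, defined up to a time $t^*\le\tau'$, and a line $L$, as in the definition of $X$ at the new scale. Put $\Delta=S-L$. Then $\Delta(\cdot,0)\le0$ and $\Delta\le2\theta^2A$. We prove by induction on $k$ that, for $|x|\le2A$ and times up to $t^*$,
\begin{align}
\Delta(x,k)&\le G_k(x),\label{ind1}\\
\Delta(x,t)&\le G_k(x)+B(x;k,t)+13\theta\qquad(k\le t\le k+1).\label{ind2}
\end{align}
This suffices. For $|x|\le A$ we have $\varphi(x)=0$, so \eqref{ind2}, (a) and (c) give $\Delta\le\theta A\le\theta\sigma'/\sigma$.

Clearly \eqref{ind1} holds for $k=0$. For $|x|\ge3A/2$ we have $\varphi(x)\ge16\theta^2A$, so both inequalities hold strictly there.

\medskip\noindent\emph{(iii) The old speed bound shows that \eqref{ind1} implies \eqref{ind2}.} Suppose that $t\in(k,k+1]$ is the first time at which $\Delta-G_k-B\ge13\theta$ at some site $x$. Up to and including time $t$, this quantity is at most $13\theta+2$ everywhere. We have $|x|<3A/2$. Let $i$ be the integer nearest to $x$. By (c) and the form of $\varphi$, there is an integer $|j|\le\theta^3$ with
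\[
|G_k(x')-G_k(i)-j(x'-i)|\le3\theta\qquad\text{for }|x'-i|\le2.
\]
By (P2), $\tilde S_v=S_v-B(i-2;k,v)$ is a subsolution in $(i-2,i+2]\times(k,t]$. The line
\[
\tilde L(x',v)=L(x',v)+G_k(i)+j(x'-i)+3\theta+(v-k)
\]
has slope $p+j$ and speed $d$. By \eqref{ind1}, $\tilde S\le\tilde L$ at time $k$. By (a), $\tilde S-\tilde L\le17\theta+2\le\theta^2$ in this box. So (d) gives $\tilde S_t(x)\le\tilde L(x,t)+2\theta$. Using (a) once more,
\[
\Delta(x,t)\le G_k(x)+B(x;k,t)+11\theta+1,
\]
which contradicts the choice of $t$.

\medskip\noindent\emph{(iv) Concave pieces show that \eqref{ind2} implies \eqref{ind1} for $k+1$.} Let $k+1\le t^*$ and $|x|<3A/2$. Let $i$ be the integer nearest to $x$, and let $f$ be as in (f). We claim that
\begin{equation}\label{chord}
\Delta(x,k+1)\le f(y)+C\theta^2\qquad(y=0,\dots,R).
\end{equation}
For $y=0$ this follows from \eqref{ind2} and the Lipschitz bound. For $y\ge1$, choose an affine function $\lambda$, with slope in $\Z/R$, such that $0\le\lambda-\Gamma_k\le2$ at $i-y$ and $i+y$. Its slope is at most $C\theta^2$ in absolute value.

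Put $b(v)=W((-2A,i-y]\times(t_k,v])$. By (P2), $\tilde S_v=S_v-b(v)$ is a subsolution in $(i-y,i+y]\times(t_k,k+1]$. By (b), the quantity $B(x';k,v)-b(v)$ is within $2\theta$ of its value at $v=k+1$. Hence \eqref{ind2} gives, on the closure of this box,
\[
\tilde S_v(x')\le L(x',v)+\Gamma_k(x')-b(k+1)+15\theta.
\]
Now consider the line of speed $0$
\[
\tilde L(x',v)=L(x',v)+(d-1)(k+1-v)+\lambda(x')-b(k+1)+15\theta.
\]
On the sides, $\tilde S\le\tilde L$ because $\lambda\ge\Gamma_k$ there. On the bottom, $\tilde S\le\tilde L$ because $\Gamma_k-\lambda\le C\theta^2R\le(d-1)/R$. So (e) gives $\Delta(x,k+1)\le\lambda(x)+16\theta$. As $\lambda(i)\le f(y)+2$, this proves \eqref{chord}.

Finally we minimize \eqref{chord} over $y$, and use (f), \eqref{smooth} and the Lipschitz bound:
\[
\Delta(x,k+1)\le\psi*\Gamma_k(i)-c\theta^3+C\theta^2\le G_{k+1}(x)-c\theta^3+C\theta^2\le G_{k+1}(x).
\]
This completes the induction.
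\end{proof}

Iterating the theorem, we can make the speed small at a polynomial cost in the scale.

\begin{corollary}\label{cor:scale}
There is an absolute constant $\kappa$ with the following property. For all $r\ge2$ and $y\ge1$ there is a scale that is good for the slope $0$ and satisfies
\[
w\le\beta/y,\qquad \max\{\ell/r,\ \sigma,\ \beta\tau\}\le(2y)^\kappa.
\]
\end{corollary}

\begin{proof}
Let $k_*\ge0$ be the least integer with $m:=(1-1/d)^{-k_*}\ge y$. Then $m\le2y$. Start from $\ell_0=r\lceil\theta^3dm\rceil$ and $\sigma_0=d\ell_0/\beta$. This scale has speed $\beta$, so by (P1) and \eqref{doob} it is good for every slope. Apply Theorem~\ref{thm:step} $k_*$ times, starting with $q=\sigma_0/r$. The total loss in the range of slopes is
\[
\sum_{k<k_*}\theta^3\frac{\sigma_k}{\ell_k}=\frac{\theta^3d}{\beta}\sum_{k<k_*}(1-1/d)^{-k}\le\frac{\theta^3d^2m}{\beta}\le\frac{\sigma_0}r.
\]
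So the last scale is good for the slope $0$. It has
\[
w=\beta/m,\qquad \ell/r=A^{k_*}\lceil\theta^3dm\rceil,\qquad \sigma=dm\ell/\beta\le4dm\ell/r,\qquad \beta\tau=dm\sigma.
\]
Since $A^{k_*}$ is a fixed power of $m$, the bounds follow.
\end{proof}

\section{Lower bound on the transfer time}

We now return to the stationary network. A good scale limits the number of flows that neighboring resources can take over from a long arc. The arc must then absorb the fluctuations of its own traffic, and this forces $\bar n$ to be large.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,\gamma>0$ such that, for all $2\le r\le N$ and $0<\rho<1$, the utility-maximizing allocation in the circle network has mean transfer time
\[
D\ge\frac{c_0}{r}(1-\rho)^{-\gamma}.
\]
\end{theorem}

\begin{proof}
No flow has rate above $r$, so $D\ge1/r$. We may therefore assume $\rho\ge1/2$, and also $\bar n<\infty$. Take the scale of Corollary~\ref{cor:scale} for $y=1000(1+r\bar n)$, and put $\ell_*=100d^2\ell$. Note that
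\begin{equation}\label{ratio}
\sigma/\ell=d/w\ge dy/r.
\end{equation}
We will show that the three inequalities
\begin{equation}\label{three}
N\ge\ell_*,\qquad \eps\beta\tau\sigma\le1,\qquad 100\,\eps\ell_*\tau\le1
\end{equation}
cannot all hold.

This implies the theorem. If the second or third inequality fails, then $1/\eps$ is at most a fixed power of $2y$. Suppose the first fails. The total number of flows dominates an M/M/1 queue with load $\rho$, so $N\bar n\ge\rho/\eps$. Hence $1/\eps\le200d^2(\ell/r)(r\bar n)$, and the same conclusion holds. Finally, $r\bar n\ge1/2$ gives $y\le3000\,r\bar n\le3000\,rD$.

So assume \eqref{three}, and run the network in stationarity. We write $n_t(0,x]=\sum_{i=1}^xn_i(t)$. On the unrolled circle, let $\Phi(x,t)$ be the number of flows of type at most $x$ that are removed during $(0,t]$ by ticks at positions $u>x$. Put
\[
\mu(x)=\sup_{0\le t\le\tau}\big((\beta-w)t-\Phi(x,t)\big)\in[0,\beta\tau].
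\]
The law of $\mu(x)$ does not depend on $x$.

\medskip\noindent\emph{(i) The current $\Phi$ is close to $\beta\tau$.} Normalize the profile of $n(t)$ by $S_t(0)=-\Phi(0,t)$. Let $\mathcal E$ be the event that $Q=(0,4\ell]\times(0,\tau]$ contains no rejected arrival and no wasted tick. Then $\Prob(\mathcal E^c)\le8\eps\sigma^2$. On $\mathcal E$, the family $(S_t,F_{S_t})$ is a subsolution in $Q$, and
\[
S_t(x)=n_0(0,x]+W((0,x]\times(0,t])-\Phi(x,t)\qquad(0\le x\le4\ell).
\]
Let $\xi=n_0(0,4\ell]+\sup_{x\le4\ell,\,t\le\tau}|W((0,x]\times(0,t])|$. By \eqref{doob} and \eqref{ratio}, $\E\xi\le C\sigma$. On $\mathcal E$ we have $S_0\le\xi$ and
\[
S_t(x)\le S_t(4\ell)\le\xi+\mu(4\ell)+(w-\beta)t\qquad(0\le x\le4\ell).
\]
So the line $L=\xi+(\mu(4\ell)-\theta^2\sigma)^++(w-\beta)t$ is admissible in the definition of $X=X(Q,0)$. Evaluating at $x=2\ell$, we find that on $\mathcal E$
\[
\mu(2\ell)\le2\xi+X+(\mu(4\ell)-\theta^2\sigma)^+.
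\]
We take expectations, and use that $\mu(2\ell)$ and $\mu(4\ell)$ have the same law. By \eqref{good} and \eqref{three},
\[
\E\min\{\mu(0),\theta^2\sigma\}\le2\E\xi+\E X+\beta\tau\,\Prob(\mathcal E^c)\le C\theta\sigma.
\]
Since $w\tau=d\sigma$ and $\theta^2\le d$, it follows that for each $x$
\begin{equation}\label{lower}
\Prob\big(\Phi(x,\tau)<\beta\tau-2d\sigma\big)\le C/\theta.
\end{equation}

Let $\Phi'(x,\tau)$ count the flows of type greater than $x$ that are removed during $(0,\tau]$ by ticks at positions $u\le x+r-1$. By the reflection \eqref{reflect} with $a=2x+1$, it also satisfies \eqref{lower}. The sum $\Phi+\Phi'$ is at most the number of ticks in $(x,x+r-1]\times(0,\tau]$. That number has mean and variance $2\beta\tau\le\sigma^2$. Therefore
\begin{equation}\label{current}
\Prob\big(|\Phi(x,\tau)-\beta\tau|>3d\sigma\big)\le C/\theta.
\end{equation}

\medskip\noindent\emph{(ii) A long arc accumulates flows.} Let $Q_*=(0,\ell_*]\times(0,\tau]$. By \eqref{three}, with probability at least $0.99$ no arrival in $Q_*$ is rejected. In that case, counting flows gives
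\[
n_\tau(0,\ell_*]\ge W(Q_*)+\Phi(0,\tau)-\Phi(\ell_*,\tau).
\]
The variable $W(Q_*)$ is a difference of independent Poisson variables with means $100d^2\sigma^2$. As $d$ is large, the normal approximation gives $\Prob(W(Q_*)\ge7d\sigma)\ge1/4$. Together with \eqref{current}, this shows that $n_\tau(0,\ell_*]\ge d\sigma$ with probability at least $1/10$. Hence $\bar n\ell_*\ge d\sigma/10$, and by \eqref{ratio}
\[
\bar n\ge\frac{\sigma}{1000\,d\ell}\ge\frac{y}{1000\,r}>\bar n.
\]
This contradiction completes the proof.
\end{proof}

The bound carries over to the two models with elastic traffic in \cite{LM}. In one, the rate of each flow is truncated at a peak rate. In the other, streaming flows take part in the allocation.

\begin{corollary}
Theorem~\ref{thm:main} also holds for the elastic flows when arbitrary peak rates, or arbitrary streaming traffic, are added, provided the resulting chain has a stationary distribution.
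\end{corollary}

\begin{proof}
Let $n'$ be the elastic state of the modified network, and suppose that $n\le n'$ and $n_i=n_i'$. By Lemma~\ref{lem:string}, type $i$ departs from $n$ at least as fast as from $n'$. So the chains can be coupled with $n(t)\le n'(t)$ for all $t$. Start $n$ empty and the modified chain in stationarity, and apply Fatou's lemma.
\end{proof}

\section{An allocation with polylogarithmic transfer time}

In this section we show that Theorem~\ref{thm:main} is not a limitation of the network itself. We first choose a stationary distribution, and then read off the rates from detailed balance. The distribution is built from independent variables attached to dyadic arcs. This idea comes from private counting \cite{DNPR}; hierarchies of arcs are also used in \cite{BF,O2}.

\begin{theorem}\label{thm:tree}
Let $2\le r\le N$, $0<\rho<1$ and $K=\lceil\log_2(4/\eps)\rceil$. There is a feasible balanced allocation, depending on $N$, $r$ and $\rho$, whose mean transfer time is at most
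\[
\frac{2K^2}{r-1}+\max\Big\{1,\frac1{N\eps}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $b=\min\{N,\lceil1/\eps\rceil\}$. Cut the circle of types into arcs, called \emph{blocks}, with lengths in $[b,2b)$. Halve each block repeatedly, as evenly as possible, down to single types. This takes at most $K$ rounds. The blocks and all the pieces obtained are called \emph{nodes}.

Attach to the nodes $v$ independent exponential variables $z_v$, with rates
\[
a_v=\frac{\eps|v|}{\rho}\quad\text{for blocks},\qquad a_v=\frac{r-1}{2K\rho}\quad\text{for other nodes}.
\]
Put $y_i=\sum_{v\ni i}z_v$, and define
\[
p(n)=\prod_ie^{-y_i}\frac{y_i^{n_i}}{n_i!},\qquad \pi(n)=\E\,p(n),\qquad \Lambda_i(n)=\rho\,\frac{\pi(n-e_i)}{\pi(n)}.
\]
Here $e_i$ is the $i$-th unit vector, and $p=0$ if a coordinate is negative. These rates are balanced, and the chain is reversible with stationary law $\pi$.

We check feasibility. We have $\partial p(n)/\partial z_v=\sum_{i\in v}(p(n-e_i)-p(n))$. Integration by parts gives
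\[
\E\frac{\partial p(n)}{\partial z_v}=a_v\pi(n)-a_v\E\big[p(n)|_{z_v=0}\big]\le a_v\pi(n).
\]
Hence $\sum_{i\in v}\Lambda_i\le\rho(|v|+a_v)$. This is $|v|$ for a block, and at most $|v|+(r-1)/(2K)$ for any other node. Every arc is a disjoint union of blocks and at most $2K$ other nodes, two for each round of halving. The whole circle is a union of blocks. So \eqref{cuts} holds.

Finally, $\E n_i=\E y_i\le\rho/(\eps b)+2K^2\rho/(r-1)$, and Little's law gives the bound.
\end{proof}

Because the allocation is balanced, its mean transfer time is insensitive to the flow size distribution \cite{BP}.

\begin{remark}\label{rem:log}{\em
For fixed $r$, no state-dependent allocation with a stationary distribution does better than order $\log(1/\eps)$. Let its mean transfer time be $D$, and put $T=\lfloor2rD\rfloor+1$. Realize its departures by ticks, as before. For a uniformly chosen resource, with probability at least $1/2$ fewer than $T$ of the flows present can use it. With probability at least $e^{-rT}/2$, independently, the next $T$ time units bring no arrival that can use it and at least $T$ of its ticks. One of these ticks is then wasted. Hence $\eps T\ge e^{-rT}/4$.}
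\end{remark}

\begin{remark}{\em
The exponent $\gamma$ in our proof is of order $1/(d\log A)$, which is extremely small. We have not determined the true order of $D$. A formal scaling argument, which we cannot justify, suggests $(1-\rho)^{-1/4}$ for fixed $r$ and large $N$.}
\end{remark}

\appendix
\section{Appendix}

\subsection{Proofs related to Section 2}

\begin{proof}[Proof of Lemma~\ref{lem:string}]
1. The bending conditions are the first-order conditions of the minimization. If all slopes are equal, they equal $M/\ell\ge0$. Otherwise, a maximal interval $[j,j']$ of least slope has $F(j)=S(j-r+1)\le S(j')=F(j')$. So $F$ is nondecreasing, and it is a string.

Let $S\le S'$, with minimizers $F,F'$. Taking minima and maxima at the integers, $F\wedge F'$ is feasible for $S$ and $F\vee F'$ is feasible for $S'$. By convexity, this operation does not increase the sum of the two objectives. So both are minimizers. It follows that the lowest minimizers are ordered, as are the highest ones, and hence the midpoints.

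2. We may assume $M\ge1$. Let flow $k$ have type $i$, so that $S(i-1)<k\le S(i)$. The string $F=F_S$ bends only at integer heights. Hence $\{k-1<F<k\}$ is an interval on which $F$ has a constant slope $h>0$, and its length is $1/h$. It lies in $(i-1,i+r-1)$, because $F(i-1)\le k-1$ and $F(i+r-1)\ge k$.

Suppose this interval meets resource $j$. A downward bend at $j'\in[j,i+r-2]$ would give $k-1<F(j')=S(j'-r+1)\le k-1$. An upward bend at $j'\in[i,j-1]$ would give $k>F(j')=S(j')\ge k$. Neither is possible, so $h=h_j=\min_{j'\in J(i)}h_{j'}$.

Thus each flow uses only resources of least slope among those it can use. Every resource that some flow can use has positive slope and is fully used. These are the Kuhn--Tucker conditions of the utility maximization, with multipliers $U'(1/h_j)$. If no flow can use $j$, then $S(j-r)=S(j)$, which forces $h_j=0$.

3. By part 2, each flow spreads one unit of load over its resources of least slope, and $h_j$ is the total load on $j$. Let $n\le n'$, and put $H=\{j:h_j>h_j'\}$. Suppose that type $i$ puts load on $j\in H$ in state $n$. For $j'\in J(i)\setminus H$ we have $h'_{j'}\ge h_{j'}\ge h_j>h_j'$. So in state $n'$ type $i$ puts all its load on $H$. Hence $\sum_Hh_j\le\sum_Hh_j'$, and $H$ is empty.
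\end{proof}

\subsection{Proofs related to Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:aux}]
For $s\le t<\zeta$, let $E_{s,t}$ be the maximum over $x$ in the lemma, for the flat system restarted at time $s$ from $\lfloor M_sx/\ell\rfloor$, with ticks counted from time $s$. Put $E_{s,t}=0$ if $t\ge\zeta$. We first prove that, uniformly in $M_0$,
\begin{equation}\label{fixed}
\|E_{0,t}\|_4\le C(1+\sqrt{\ell t}).
\end{equation}
Write $Y_t(x)=S^*_t(x)-M_tx/\ell$. This function has period $\ell$; let $\bar Y_t$ be its average. Then
\[
E_{0,t}\le|\bar Y_t+\beta T_t/\ell|+2\max_x|Y_t(x)-Y_t(0)|.
\]

We also use the \emph{randomized} system, started from $\lfloor M_0x/\ell+\omega\rfloor$ with $\omega$ uniform on $[0,1)$. By order preservation, its profile stays between $S^*$ and $S^*+1$ until $\zeta$. The law of its initial state $n$ is invariant under rotations and reflections. So is the law of its later states, even given the times and kinds (arrival or tick) of the events.

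\medskip\noindent\emph{The average.} Condition on the times and kinds of the events, and suppose $t<\zeta$. Adding a flow whose type on the unrolled circle is $i$, together with its copies, changes $\ell\bar Y$ by $(\ell+1)/2-i$. Removing such a flow has the opposite effect. For an arrival the mean change is zero.

For a tick at $u$ that removes a flow of type $i$, the quantity $i-u+r/2-1$ changes sign under \eqref{reflect}. In the randomized system its mean is therefore zero. Since $\E u=\ell/2$, the mean change of $\ell\bar Y$ is $-\beta$. Thus $\bar Y_t+\beta T_t/\ell$ has conditional mean zero in the randomized system, and conditional mean in $[-1,0]$ in the original one.

Changing the position and coin of one event changes the profile just after that event by at most $2$. (For a tick, $k$ changes by at most $M+1$.) Later updates do not increase this difference, since they preserve order and commute with constants. The bounded differences inequality now bounds the conditional $L^4$ norm of $\bar Y_t+\beta T_t/\ell$ by $C(1+\sqrt\nu)$, where $\nu$ is the number of events. As $\nu$ is Poisson with mean $2\ell t$, this term satisfies \eqref{fixed}.

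\medskip\noindent\emph{The oscillation.} Continue the chain $n(t)$ after $\zeta$, ignoring ticks while the circle is empty. Let $\hat M_t$ be its total number of flows. This is a reflected random walk, so $\|\hat M_t-\E\hat M_t\|_4\le C(1+\sqrt{\ell t})$. A nonempty type $i$ has departure rate
\[
\Lambda_i(n)+\tfrac12(g_--r)^++\tfrac12(g_+-r)^+,
\]
where $g_\pm$ are the distances to the next nonempty types on the unrolled circle. By Lemma~\ref{lem:string}, this rate is nonincreasing in the other coordinates. So the chain is stochastically monotone, and it jumps only between comparable states.

Harris's theorem \cite{Har} says that a finite chain with these two properties, started from a fixed state, has associated coordinates at every time. It applies here after rejecting arrivals above a high level, and we then let that level tend to infinity.

For partial sums $\Sigma_1,\dots,\Sigma_\ell$ of centered associated variables, Doob's maximal inequality holds \cite{NW}; in particular $\|\max_x|\Sigma_x|\|_4\le C\|\Sigma_\ell\|_4$. We apply this to $\Sigma_x=n_t(0,x]-\E n_t(0,x]$, for which $\Sigma_\ell=\hat M_t-\E\hat M_t$. The randomized system is rotation invariant, and its state agrees with $n(t)$ from time $\zeta$ on. Comparing the two gives $|\E n_t(0,x]-x\E\hat M_t/\ell|\le1$. For $t<\zeta$ we have $Y_t(x)-Y_t(0)=n_t(0,x]-x\hat M_t/\ell$, and \eqref{fixed} follows.

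\medskip\noindent\emph{The supremum over time.} Since the updates preserve order and commute with constants,
\[
E_{q,t}\le E_{q,s}+E_{s,t}+1\qquad(q\le s\le t).
\]
Moreover, one event changes $E_{s,t}$ by at most $C$ before $\zeta$, because $|S^*(x)-k|\le3M$ in \eqref{tick} for $0\le x\le\ell$.

Let $j_*=\lceil\log_2\max\{1,\ell\tau\}\rceil$. For $0\le j\le j_*$, cut $[0,\tau]$ into $2^j$ equal intervals. Any $[0,t]$ is a union of at most one interval from each level, and a remainder inside one interval of level $j_*$. The number of events in an interval of level $j_*$ has $L^4$ norm at most $C$. We apply \eqref{fixed} conditionally at the start of each interval, and bound each maximum by a sum of fourth powers. This gives
\[
\Big\|\sup_{t\le\tau}E_{0,t}\Big\|_4\le C\sum_{j=0}^{j_*}2^{j/4}\big(1+\sqrt{\ell\tau2^{-j}}\big)\le C\big(1+\sqrt{\ell\tau}\big).\qedhere
\]
\end{proof}

\end{document}
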